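# FAST INERTIAL ALGORITHMS WITH A PRESCRIBED PROXIMAL STEP SIZE: OPTIMAL RATES AND AN OBSTRUCTION FOR THE FORWARD-BACKWARD MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f+g$ on a real Hilbert space, where $f$ is convex with $L$-Lipschitz gradient and the convex function $g$ is accessible only through $\operatorname{prox}_{\mu g}$, for one prescribed $\mu>0$. When $f$ is $m$-strongly convex, $0<m<L$, we construct a relaxed and corrected inertial algorithm with linear rate $1-\sqrt{\min\{m/L,\,m\mu,\,1/(L\mu)\}}$. In infinite dimension, no deterministic method has a better rate. When $f$ is merely convex and $\mu L\ge1$, we obtain the rate $O(L/n^2)$, with a constant independent of $\mu$, after $O(\sqrt{\mu L}\log(\mu L))$ initial iterations. These algorithms call the gradient and the proximal mapping separately. By contrast, consider linear methods with constant coefficients and any finite memory that call only the forward-backward map and converge from all initial values. In infinite dimension and for $1/L\le\mu\le1/m$, the best of them is slower by a factor of order exactly $\sqrt{\mu L}$. This loss does not occur on quadratic problems.

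**Keywords.** Composite minimization; Correction term; Inertial algorithm; Lower complexity bound; Proximal step size.

**2020 Mathematics Subject Classification.** 90C25, 90C60, 65K05.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We study the structured problem

$$\min\{\Theta(x):=f(x)+g(x):\ x\in H\},\tag{1.1}$$

under the following conditions, in which $0\le m<L$ are known:

$$g:H\to(-\infty,\infty]\text{ is proper, convex and lower semicontinuous},\tag{1.2}$$

$$f-\tfrac m2\|\cdot\|^2\text{ is convex},\quad\nabla f\text{ is }L\text{-Lipschitz},\quad\Theta\text{ has a minimizer }x^*.\tag{1.3}$$

FISTA [4], RIGPA [14] and the corrected method CRIPGA of Weng-Law and Maingé [23] all see (1.1) through the forward-backward map

$$Tz=\operatorname{prox}_{\mu g}(z-\mu\nabla f(z)).\tag{1.4}$$

Their analyses all restrict $\mu L$. In [23] the condition is $\mu L<\frac{(1-\varepsilon)^2}{1+\varepsilon}\min\{1,2-\kappa\}$, where $\varepsilon$ is the limiting correction coefficient and $\kappa$ the relaxation factor. Thus the correction narrows the admissible range of $\mu$, and its benefit is only observed numerically.

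We ask what relaxation and correction can achieve when $\mu$ is arbitrary and cannot be changed. This happens when the proximal mapping is computed from a stored matrix factorization, or is supplied as a fixed denoiser [10]. Our algorithms rest on the following step, which imitates a proximal step of index $\gamma$ by one call of index $\mu$.

**Adapted proximal step APS$(\tau,\gamma)$**, for $\tau\in(0,1)$ and $\tau\gamma\le\mu\le\gamma/\tau$:

▷ **Initialization** (once, from the starting point $\bar x$): $x_0=T\bar x$ and $\sigma_0=\mu^{-1}(\bar x-x_0)-\nabla f(\bar x)$.

▷ **Updates**: set $a=\min\{1,\mu/\gamma\}$ and $b=\min\{1,\gamma/\mu\}$. Given an input $v_n$, compute

$$r_n=av_n+(1-a)x_{n-1}+\mu(1-b)\sigma_{n-1},\quad p_n=\operatorname{prox}_{\mu g}(r_n),\quad s_n=\mu^{-1}(r_n-p_n),\tag{1.5}$$

$$z_n=x_{n-1}+a^{-1}(p_n-x_{n-1}),\qquad\xi_n=\sigma_{n-1}+b^{-1}(s_n-\sigma_{n-1}),\tag{1.6}$$

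$$x_n=(1-\tau)x_{n-1}+\tau z_n,\qquad\sigma_n=(1-\tau)\sigma_{n-1}+\tau\xi_n.\tag{1.7}$$

Relaxation compensates for an index $\mu<\gamma$. The correction $(\mu-\gamma)\sigma_{n-1}$ compensates for $\mu>\gamma$. It feeds back subgradients of $g$ alone, whereas the correction in [23] feeds back their sum with $\nabla f$.

**Algorithm A** (for $m>0$):

▷ **Scaling**: replace $(m,L)$ by $(\min\{m,1/\mu\},\max\{L,1/\mu\})$, which preserves (1.3). Then divide $f$ and $g$ by $L$ and multiply $\mu$ by $L$, which preserves $\operatorname{prox}_{\mu g}$. Now $L=1$, $m=t^2$ and $1\le\mu\le t^{-2}$, where $t^2=\min\{m/L,m\mu,1/(L\mu)\}$ in terms of the original constants.

▷ **Initialization**: take $X_0=y_0=\bar x$, $U_0=\nabla f(\bar x)$ and

$$\rho=1-t,\quad\tau=1-\rho^2,\quad\theta=\max\{1,\tau^2\mu\},\quad\gamma=\frac\theta\tau,\quad\omega=\frac{\theta-1}{\rho(2+\rho)}.$$

▷ **Updates**: compute

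$$y_n=\frac{2tX_{n-1}+\rho\,(y_{n-1}-\nabla f(y_{n-1})+U_{n-1})}{1+t},\quad X_n'=\rho X_{n-1}+ty_n-\frac{\nabla f(y_n)-U_{n-1}}t.\tag{1.8}$$

Apply APS$(\tau,\gamma)$ to $v_n=X_n'-\gamma U_{n-1}$, put $\delta_n=\xi_n+U_{n-1}$, and set

$$X_n=X_n'-t^{-1}(1-\omega\rho^2)\delta_n,\qquad U_n=U_{n-1}-(t+2\omega\rho)\delta_n.\tag{1.9}$$

**Algorithm B** (for $m=0$ and $K:=\mu L\ge1$):

▷ **Initialization**: take $z_0=\bar x$ and $W_0=\mu K^{-3}$. Write $\lambda_n=\min\{1,W_n/\mu\}$.

▷ **Updates**: define $w_n>0$ and $W_n=W_{n-1}+w_n$ by $Lw_n^2=\lambda_{n-1}W_n$. Put $\tau_n=w_n/W_n$ and $y_n=(1-\tau_n)x_{n-1}+\tau_nz_{n-1}$. Apply APS$(\tau_n,w_n/\lambda_n)$ to

$$v_n=\lambda_n^{-1}\big(\lambda_{n-1}z_{n-1}+(\lambda_n-\lambda_{n-1})\bar x-w_n\nabla f(y_n)\big).\tag{1.10}$$

Both algorithms use one gradient and one proximal call per iteration. We prove three results. The lower bounds require $H$ to be infinite-dimensional.

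- Algorithm A has the exact optimal linear rate among deterministic methods, for every $\mu$ (Theorem 5.1). On the whole interval $1/L\le\mu\le1/m$, this rate is $1-\sqrt{m/L}$, as if $g$ were absent.
- In the convex case, an oversized $\mu$ costs only an additive number of iterations, of order $\sqrt K\log K$. This is optimal for $K\ge4$ and small enough tolerances (Theorem 5.2).
- For $m>0$ and $1/L\le\mu\le1/m$, methods with constant coefficients that only call $T$ pay a multiplicative factor of order $\sqrt K$, whatever their memory (Theorem 5.3).

Section 2 discusses earlier work. Section 3 contains the Lyapunov analysis of the two algorithms. Section 4 prepares the lower bounds and studies methods based on $T$. The main results are stated and proved in Section 5.

**Remark 1.1.** We write $R=\|\bar x-x^*\|$. A *deterministic method* knows $m,L,\mu,\bar x$ and calls $\nabla f$ and $\operatorname{prox}_{\mu g}$. The order of its calls, their arguments and its output may depend arbitrarily on the previous answers. A *stationary method* is a recursion

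$$z_n=\sum_{j=1}^d(\alpha_jz_{n-j}+\beta_jTz_{n-j}),\qquad\sum_{j=1}^d(\alpha_j+\beta_j)=1,\tag{1.11}$$

where $d$ and the real coefficients may depend on $m,L,\mu$. It *has rate* $\rho\in(0,1)$ if $\limsup\|z_n-x^*\|^{1/n}\le\rho$ for all $(f,g)$ satisfying (1.2)-(1.3) and all $z_0,\dots,z_{d-1}$.

## 2. RELATION TO THE STATE OF THE ART AND TO CONTINUOUS DYNAMICS

**2.1. Existing algorithms and lower bounds.** For $g=0$, the triple momentum method of Van Scoy-Freeman-Lynch [22] has rate $1-\sqrt{m/L}$, and Drori-Taylor [6] proved that this is optimal. For general $g$, the classical rate of FISTA with constant momentum and $\mu=1/L$ is $(1-\sqrt{m/L})^{1/2}$. Ushiyama [21] gained a factor $\sqrt2$ in the exponent. Upadhyaya et al. [20] recently reached $1-\sqrt{m/L}$, with a stationary limit that uses the particular index $\mu=1/\sqrt{mL}$.

For $m=0$, the optimal method of Jang-Das Gupta-Ryu [11] chooses a new index at each iteration; prescribed indices are treated there when $f=0$. Hurault et al. [10] allow large $\mu L$ through a relaxed scheme without acceleration. To our knowledge, the optimal rate for (1.1) as a function of a prescribed $\mu$ has not been determined before.

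Several ingredients below are known. The two cases of APS descend from the primal averaging of Auslender-Teboulle [2] and Tseng [18], and from the dual averaging of Nesterov [16]; see also [12]. Algorithm B inserts APS and an initial anchoring into the scheme of [2, 18]. Formula (1.8) is a triple momentum step for $f-\langle U_{n-1},\cdot\rangle$. Lemma 4.1 is a proximal form of the bound in [6], for which we give a short proof.

The obstruction in Theorem 5.3 uses Zames-Falb multipliers [24], brought to optimization in [13]; their necessity is studied in [17]. Non-convergent orbits were used in [8] to rule out acceleration of the heavy ball method, and triangular factorizations of multipliers appear in [9]. The function-theoretic treatment of quadratics follows [19]. A different failure of acceleration, for Bregman methods, is proved in [5]. The new element is the estimate of Lemma 4.2, which holds uniformly in the memory $d$.

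**2.2. A continuous counterpart.** The Newton-like system of [15] is governed by the variable $x+\mu s$, with $s$ a subgradient at $x$. Combining its explicit damping with the implicit damping of [1], and applying both to $g$ only, gives

$$\ddot x+\alpha\dot x+\nabla f(x)+s+c_2\dot s=0,\qquad s\in\partial g(p),\quad p=x+c_1\dot x.$$

Formally, $\frac d{dt}(p+c_1c_2s)=(1-\alpha c_1)\dot x-c_1(\nabla f(x)+s)$. The natural proximal index is therefore $c_1c_2$, which is unrelated to the time step. This motivates APS but is not used in the proofs.

## 3. A GENERAL FRAMEWORK FOR THE LYAPUNOV ANALYSIS

Put $u^*=\nabla f(x^*)$, and replace $f$ and $g$ by

$$f(x^*+\cdot)-f(x^*)-\langle u^*,\cdot\rangle\quad\text{and}\quad g(x^*+\cdot)-g(x^*)+\langle u^*,\cdot\rangle.$$

All our algorithms commute with this change: points are shifted by $-x^*$, gradients and $U_n$ by $-u^*$, and $s_n,\xi_n,\sigma_n$ by $u^*$. In the upper bounds we may thus assume

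$$x^*=0,\qquad f(0)=g(0)=0,\qquad f\ge0,\quad g\ge0,\quad g^*\ge0,\tag{3.1}$$

where $g^*$ is the Fenchel conjugate. Set $\Phi_n=g(x_n)+g^*(\sigma_n)$.

**3.1. A key inequality for the adapted step.**

**Lemma 3.1.** *The step APS$(\tau,\gamma)$ satisfies*

$$z_n+\gamma\xi_n=v_n,\qquad\Phi_n\le(1-\tau)\Phi_{n-1}+\tau\langle z_n,\xi_n\rangle.\tag{3.2}$$

*Moreover, if (3.1) holds and $K=\mu L\ge1$, then $f(x_0)+\Phi_0\le\frac12LK^2R^2$.*

*Proof.* The equality follows from (1.5)-(1.6)since $\mu b=\gamma a$. We have $a,b\in[\tau,1]$ and $x_n=(1-\tau/a)x_{n-1}+(\tau/a)p_n$. By convexity and $s_n\in\partial g(p_n)$,

$$g(x_n)-(1-\tau)g(x_{n-1})\le\tau\Big[g(p_n)+\tfrac{1-a}a\big(g(p_n)-g(x_{n-1})\big)\Big]\le\tau\big[g(p_n)+\langle s_n,z_n-p_n\rangle\big].$$

In the same way, $p_n\in\partial g^*(s_n)$ gives

$$g^*(\sigma_n)-(1-\tau)g^*(\sigma_{n-1})\le\tau\big[g^*(s_n)+\langle p_n,\xi_n-s_n\rangle\big].$$

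By Fenchel's equality, the two final brackets add up to $\langle z_n,\xi_n\rangle-\langle z_n-p_n,\xi_n-s_n\rangle$. The last product vanishes because $a=1$ or $b=1$. This proves (3.2).

Finally, $\sigma_0\in\partial g(x_0)$, so $\Phi_0=\langle x_0,\sigma_0\rangle\ge0$. Hence

$$f(x_0)+\Phi_0\le\tfrac L2\|x_0+\mu\sigma_0\|^2=\tfrac L2\|\bar x-\mu\nabla f(\bar x)\|^2.$$

By cocoercivity of $\nabla f$, the last norm is at most $\max\{1,K-1\}R\le KR$. □

**3.2. Energy estimate for Algorithm A.** We use the scaled constants and put $\ell=1-t^2=\rho(1+t)$. The function $f-\frac{t^2}2\|\cdot\|^2$ is convex with $\ell$-Lipschitz gradient. It is therefore a Moreau envelope $\min_A\{\phi(A)+\frac\ell2\|\cdot-A\|^2\}$ of a proper, convex, lower semicontinuous function $\phi$ [3, Theorem 18.15]. By (3.1), $\phi\ge\phi(0)=0$. Define

$$B_n=\nabla f(y_n)-t^2y_n,\qquad A_n=y_n-B_n/\ell=(y_n-\nabla f(y_n))/\ell,$$

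so that $B_n\in\partial\phi(A_n)$. Define also

$$Q(X,U)=\frac{\|2tX+\rho U\|^2}{4(1+t)}+\frac{2+\rho}4\|U\|^2.$$

**Lemma 3.2.** *Algorithm A is well defined, and $E_n=\rho\,\phi(A_n)+Q(X_n,U_n)+\Phi_n$ satisfies $E_n\le\rho^2E_{n-1}$.*

*Proof.* Since $\tau=t(1+\rho)$ and $1\le\mu\le t^{-2}$, we have $1\le\theta\le(1+\rho)^2$ and $\theta\le\mu\le\theta/\tau^2$. Thus $\omega\in[0,1]$ and $\tau\gamma\le\mu\le\gamma/\tau$. Write $X,U,X',\delta$ for $X_{n-1},U_{n-1},X_n',\delta_n$.

**(a) The gradient step.** Put $e=2tX+\rho U$. From (1.8),

$$y_n=\rho^2A_{n-1}+\frac e{1+t},\qquad2tX'-(2-\rho^2)U=\rho e-2B_n.$$

Use the subgradient inequality at $A_n$ against $A_{n-1}$ and $0$, with weights $\rho^2$ and $\tau$. It gives

$$\phi(A_n)-\rho^2\phi(A_{n-1})\le\langle B_n,A_n-\rho^2A_{n-1}\rangle=\frac{\rho^2\|e\|^2-\|\rho e-2B_n\|^2}{4\ell}.\tag{3.3}$$

Expanding the squares shows that

$$Q(X',U)-\tau\langle X',U\rangle=\frac{\|2tX'-(2-\rho^2)U\|^2}{4(1+t)}+\rho^2\,\frac{2+\rho}4\|U\|^2.$$

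Adding $\rho$ times (3.3), we obtain

$$\rho\,\phi(A_n)+Q(X',U)-\tau\langle X',U\rangle\le\rho^2\big[\rho\,\phi(A_{n-1})+Q(X,U)\big].\tag{3.4}$$

**(b) The proximal step.** By (1.9), $2tX_n+\rho U_n=2tX'+\rho U-(1+t)(1+\rho)\delta$. We also have

$$\rho(1+\rho)+(2+\rho)t=2,\qquad(1+t)(1+\rho)^2+(2+\rho)t^2=4.$$

It follows that

$$Q(X_n,U_n)=Q(X',U)-\langle\delta,\tau X'+\theta U\rangle+\big[1+(\theta-1)(t+\omega\rho)\big]\|\delta\|^2.$$

The bracket is at most $\theta$. Since $\xi_n=\delta-U$ and $z_n=X'-\gamma\delta$, this yields

$$Q(X_n,U_n)+\tau\langle z_n,\xi_n\rangle\le Q(X',U)-\tau\langle X',U\rangle.\tag{3.5}$$

Add the inequalities (3.2), (3.4) and (3.5). □

**3.3. Energy estimate for Algorithm B.**

**Lemma 3.3.** *Algorithm B is well defined and satisfies $\Theta(x_n)-\min\Theta\le R^2/W_n$.*

*Proof.* With $\gamma_n=w_n/\lambda_n$, we have $\tau_n\gamma_n=\lambda_{n-1}/(L\lambda_n)\le\mu$ and $\gamma_n/\tau_n=W_n/\lambda_n\ge\mu$. So APS applies.

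Since $x_n-y_n=\tau_n(z_n-z_{n-1})$, smoothness, convexity and (3.1) give

$$f(x_n)\le(1-\tau_n)f(x_{n-1})+\tau_n\langle\nabla f(y_n),z_n\rangle+\tfrac12L\tau_n^2\|z_n-z_{n-1}\|^2.$$

By (1.10) and (3.2),

$$w_n(\nabla f(y_n)+\xi_n)=\lambda_{n-1}(z_{n-1}-z_n)+(\lambda_n-\lambda_{n-1})(\bar x-z_n).$$

Hence, by Lemma 3.1, $J_n=W_n(f(x_n)+\Phi_n)$ satisfies

$$\begin{aligned}J_n-J_{n-1}&\le w_n\langle\nabla f(y_n)+\xi_n,z_n\rangle+\tfrac{\lambda_{n-1}}2\|z_n-z_{n-1}\|^2\\&\le\tfrac{\lambda_{n-1}}2\|z_{n-1}\|^2-\tfrac{\lambda_n}2\|z_n\|^2+\tfrac{\lambda_n-\lambda_{n-1}}2R^2.\end{aligned}$$

Summation gives $J_n\le J_0+R^2/2$, and $J_0\le R^2/2$ by Lemma 3.1. Conclude with $g^*\ge0$. □

## 4. PRELIMINARY RESULTS ON OPTIMALITY

**4.1. Hard instances for deterministic methods.**

**Lemma 4.1.** *Let $\dim H=\infty$, $m>0$ and $R>0$. Let $t\in(0,1)$ satisfy $t^2\in\{m/L,\,m\mu,\,1/(L\mu)\}$. Consider a deterministic method making at most $N$ calls to each oracle. There is a pair $(f,g)$ satisfying (1.2)-(1.3), with $\|\bar x-x^*\|=R$, on which its output $\hat x$ obeys*

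$$\|\hat x-x^*\|\ge(1-t)^NR.$$

*If $t^2=1/(L\mu)$, one can take $f=\frac L2\|\cdot-\bar x\|^2$.*

*Proof.* By translation and homogeneity, it suffices to treat $\bar x=0$ and one value of $R$. Put $\rho=1-t$. For an orthonormal sequence $(e_j)_{j\ge1}$, set

$$w=\sum_{j\ge1}\rho^je_j,\qquad d_j=-t^2\sum_{i<j}\rho^ie_i-t\rho^je_j,\qquad l_j(x)=\langle d_j,x-w\rangle.$$

Let $h=\sup_jl_j$ and $h_n=\max_{j\le n}l_j$. Since $h(w)=0$ and $d_j\to-t^2w$, we have $-t^2w\in\partial h(w)$.

**(a)** Suppose that $v\perp e_j$ for all $j\ge n$, and let $p=\operatorname{prox}_{h_n}(v)$. Then $v-p$ is a convex combination of $d_1,\dots,d_n$. Hence $\langle p,e_n\rangle\le t\rho^n$, and $p\perp e_j$ for $j>n$. As $d_j-d_{j+1}=t\rho^{j+1}(e_{j+1}-e_j)$,

$$l_j(p)-l_{j+1}(p)=t\rho^{j+1}\big(t\rho^j-\langle p,e_j\rangle\big)\ge0\qquad(j\ge n).$$

Thus $h(p)=h_n(p)$. Since $h\ge h_n$, we get $\operatorname{prox}_h(v)=p$. This point depends only on $v,e_1,\dots,e_n$.

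**(b)** Let $\tilde h=\min_y\{h(y)+\frac12\|\cdot-y\|^2\}$, so that $\nabla\tilde h=I-\operatorname{prox}_h=\operatorname{prox}_{h^*}$. We use the following instances, whose minimizers are read off from $-t^2w\in\partial h(w)$.

| $t^2$ | $f$ | $g$ | $x^*$ |
|---|---|---|---|
| $m/L$ | $\frac m2\Vert\cdot\Vert^2+(L-m)\tilde h$ | $0$ | $(1-t^2)w$ |
| $m\mu$ | $\frac m2\Vert\cdot\Vert^2$ | $h/\mu$ | $w$ |
| $1/(L\mu)$ | $\frac L2\Vert\cdot\Vert^2$ | $h^*/\mu$ | $-t^2w$ |

In each case, one oracle does not depend on $(e_j)$ and the other is equivalent to $\operatorname{prox}_h$. After the $n$th query $v_n$ to the latter, choose $e_n$ orthogonal to $v_1,\dots,v_n,e_1,\dots,e_{n-1}$, and answer using $h_n$. At the end, choose the remaining $e_j$ orthogonal to all these queries and to $\hat x$. By (a), all answers are correct for $h$. As $x^*$ is a multiple of $w$,

$$\|\hat x-x^*\|^2\ge\sum_{j>N}\langle x^*,e_j\rangle^2=\rho^{2N}\|x^*\|^2.\qquad□$$

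**4.2. A constraint on every convergent stationary method.** In the rest of this section, we multiply $f$ and $g$ by $\mu$, so that $\mu=1$, and we assume $0<m\le1\le L$. The transfer function of (1.11) is

$$P(\zeta)=\frac{\sum_j\beta_j\zeta^j}{1-\sum_j\alpha_j\zeta^j}.$$

**Lemma 4.2.** *Let $\dim H=\infty$, and suppose that (1.11) has rate $\rho\in(0,1)$.*

(i1) *$P$ is holomorphic for $|\zeta|<1/\rho$, with $P(0)=0$ and $P(1)=1$. In this disc, $1-(1-\lambda)P\ne0$ for all $\lambda\in[m,L]$.*

(i2) *If $\ell:=L-1>0$, then*

$$|P(r)|\le\frac{24}{\ell(1-r)}\qquad(0\le r<1).\tag{4.1}$$

*Proof.* Take $g=0$ and $f=\frac\lambda2\|\cdot\|^2$, so that $T=(1-\lambda)I$. A zero $\zeta$ of $1-\sum_j(\alpha_j+(1-\lambda)\beta_j)\zeta^j$ gives the orbit $z_n=\zeta^{-n}$ in $\mathbb C=\mathbb R^2\subset H$. Hence $|\zeta|\ge1/\rho$. Applying this first with $\lambda=1$, then with general $\lambda$, proves (i1).

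The proof of (i2) has three steps.

**(b1) Multipliers.** Let $\Omega$ be the compact set of $(\zeta,x,u)\in\mathbb C^3$ with $|\zeta|=1$ and $|x|^2+|u|^2=1$. For $j\in\mathbb Z\cup\{\infty\}$, with $\zeta^\infty:=0$, define on $\Omega$

$$\varphi_j=\operatorname{Re}\big[\bar u\,(1-\zeta^j)(P(\zeta)x-u/\ell)\big],\qquad\psi_j=-\operatorname{Re}\big[\overline{(u+x)}\,(1-\zeta^j)x\big].$$

We claim that no probability measure $\nu$ on $\Omega$ gives nonnegative integrals to all these functions.

Suppose that $\nu$ does. Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space and embed it isometrically in $H$. For $n\in\mathbb Z$, consider its elements

$$p_n=\zeta^{-n}x,\quad u_n=\zeta^{-n}u,\quad z_n=P(\zeta)p_n,\quad y_n=z_n-u_n/\ell,\quad s_n=-u_n-p_n.$$

The integral inequalities state that, for all $n$ and $k$, the four numbers

$$\langle u_n,y_n-y_k\rangle,\quad\langle u_n,y_n\rangle,\quad\langle s_n,p_n-p_k\rangle,\quad\langle s_n,p_n\rangle$$

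are nonnegative. Define the Lipschitz convex functions

$$\phi(y)=\max\{0,\sup_n\langle u_n,y-y_n\rangle\},\qquad g(p)=\max\{0,\sup_n\langle s_n,p-p_n\rangle\}.$$

Then $\phi(0)=\phi(y_n)=0$ and $g(0)=g(p_n)=0$. Consequently $u_n\in\partial\phi(y_n)$ and $s_n\in\partial g(p_n)$. Put

$$f=\tfrac12\|\cdot\|^2+\min_y\{\phi(y)+\tfrac\ell2\|\cdot-y\|^2\}.$$

The pair $(f,g)$ satisfies (1.2)-(1.3) with $x^*=0$. We have $\nabla f(z_n)=z_n+u_n$, so $Tz_n=\operatorname{prox}_g(-u_n)=p_n$. By the definition of $P$, the sequence $(z_n)$ satisfies (1.11).

The norm $\|z_n\|$ is constant. It is nonzero, since $z_0=0$ would force $u_0=p_0=0$, whereas $\|u_0\|^2+\|p_0\|^2=1$. This contradicts convergence and proves the claim.

By weak-star compactness, finitely many of the integral inequalities are already incompatible. Separate the compact convex set of the corresponding vectors of integrals from the nonnegative orthant. We obtain a finite nonnegative combination of the $\varphi_j$ and $\psi_j$ that is negative everywhere on $\Omega$. That is,

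$$\operatorname{Re}\big[\bar u\,(FP-G)x\big]<\ell^{-1}|u|^2\operatorname{Re}F+|x|^2\operatorname{Re}G,$$

where $F$ and $G$ are finite nonnegative combinations of the functions $1-\zeta^j$. Therefore, on the unit circle,

$$\operatorname{Re}F>0,\qquad\operatorname{Re}G>0,\qquad|FP-G|^2\le\tfrac4\ell\operatorname{Re}F\,\operatorname{Re}G.\tag{4.2}$$

**(b2) Factorization.** We use the Wiener-Hopf factorization for a killed random walk [7, Section XVIII.3], in the following form. Let $F$ be a real Laurent polynomial with nonpositive nonconstant coefficients and $F(1)>0$. Then $F(\zeta)=F_+(\zeta)F_-(1/\zeta)$, where $F_\pm$ are real polynomials with nonpositive nonconstant coefficients and $F_\pm(1)>0$.

Factor $F$ and $G$ in this way. The four factors have no zero in the closed unit disc and are positive on $[0,1]$. Put

$$S=F_+/G_+,\qquad V=G_-/F_-.$$

On $[0,1)$, the function $G_+$ is nonincreasing. The function $F_+(q)/(1-q)$ is nondecreasing, being a nonnegative combination of $1/(1-q)$ and the polynomials $(1-q^j)/(1-q)$. Hence

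$$S(q)\le S(r)\,\frac{1-q}{1-r}\qquad(0\le q\le r<1).\tag{4.3}$$

Dividing the last inequality of (4.2) by $|F_-G_+|^2$ gives, on the unit circle,

$$|SP-\overline V|^2\le\frac4\ell\operatorname{Re}\frac{F_+}{F_-}\,\operatorname{Re}\frac{G_-}{G_+}.\tag{4.4}$$

**(b3) A differential inequality.** Let $I(r)$ be the Poisson integral of $|SP-\overline V|$ at $r\in[0,1)$. The two real parts in (4.4) are harmonic, and so is $SP-\overline V$. The Cauchy-Schwarz inequality gives

$$|S(r)P(r)-V(r)|\le I(r)\le2\sqrt{S(r)V(r)/\ell}.\tag{4.5}$$

By Cauchy's formula, $V'(r)$ is the mean over the circle of $V(\zeta)\bar\zeta(1-r\bar\zeta)^{-2}$. The same mean with $\overline{SP}$ in place of $V$ is zero. The modulus of the kernel is the Poisson kernel divided by $1-r^2$. Hence $|V'(r)|\le I(r)/(1-r)$, so

$$\big|(\sqrt V)'(r)\big|\le\frac{\sqrt{S(r)/\ell}}{1-r}.$$

Also $\sqrt{V(0)}\le2\sqrt{S(0)/\ell}$, by (4.5) and $P(0)=0$. Integrating and using (4.3), we find

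$$\sqrt{V(r)}\le\sqrt{\frac{S(r)}{\ell(1-r)}}\Big(2+\int_0^r\frac{dq}{\sqrt{1-q}}\Big)\le4\sqrt{\frac{S(r)}{\ell(1-r)}}.$$

Finally, (4.5) gives $|P|\le V/S+2\sqrt{V/(\ell S)}$ at $r$, and (4.1) follows. □

**4.3. A matching stationary method.** Put $\kappa=1/(4L)$ and $\tau=\kappa\sqrt m/2$. For $k\in[\kappa/(2-\kappa),\kappa]$, let

$$c=\frac{\kappa-k}{1+k-2\kappa},\qquad\vartheta=(1-k)(1+c).$$

At the endpoints of this interval, $1-\vartheta$ equals $0$ and $\kappa$. We can therefore fix an interior $k$ with $1-\vartheta=2\tau-\tau^2/\kappa$. Then $\tau\le\kappa/2<k$ and $0<c\le1/5$. Consider the stationary method

$$a_n=(1-2\kappa)z_n+2\kappa Tz_n,\qquad z_{n+1}=a_n+\vartheta(a_n-a_{n-1})+(\vartheta-c)(z_n-a_n).\tag{4.6}$$

**Lemma 4.3.** *The method (4.6) has rate $1-\sqrt m/(16L)$.*

*Proof.* Assume (3.1). Put $p_n=Tz_n$ and $M_n=z_n-p_n=\nabla f(z_n)+s_n$, where $s_n\in\partial g(p_n)$. Define $b_n$ by $z_{n+1}=a_n+c(a_n-b_n)$, and set $y_n=(a_n+b_n)/2$. Then (4.6) gives

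$$b_n=(1-k)b_{n-1}+kz_n,\qquad y_n=(1-\kappa)y_{n-1}+\kappa p_n.$$

**(a) Function values.** Put $D_n=y_n-(1-\tau)y_{n-1}$ and $\bar f_n=\frac12(f(a_n)+f(b_n))$. Smoothness and convexity yield

$$2\bar f_n\le(1+k)f(z_n)+(1-k)f(b_{n-1})+\langle\nabla f(z_n),a_n-z_n\rangle+2L\kappa^2\|M_n\|^2.$$

Compare $f(z_n)$ with $f(a_{n-1})$, $f(b_{n-1})$ and $f(0)$, with weights $1-\tau$, $k-\tau$ and $2\tau$. Using strong convexity in the last comparison, we get

$$\bar f_n\le(1-\tau)\bar f_{n-1}+\langle\nabla f(z_n),D_n\rangle-\tfrac{\tau m}2\|z_n\|^2+L\kappa^2\|M_n\|^2.\tag{4.7}$$

Since $g(y_0)$ may be infinite, we work with $\tilde y_n=y_n-(1-\kappa)^ny_0$. It satisfies the same recursion as $y_n$, with $\tilde y_0=0$. Use $g(\tilde y_n)\le(1-\kappa)g(\tilde y_{n-1})+\kappa g(p_n)$, and compare $g(p_n)$ with $g(\tilde y_{n-1})$ and $g(0)$, with weights $\kappa-\tau$ and $\tau$. This gives

$$g(\tilde y_n)\le(1-\tau)g(\tilde y_{n-1})+\langle s_n,D_n\rangle+(1-\kappa)^n\|y_0\|\,\|s_n\|.\tag{4.8}$$

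**(b) The quadratic term.** Put $e_n=z_n-y_{n-1}=(\frac12+c)(a_{n-1}-b_{n-1})$. Then

$$e_{n+1}=\vartheta e_n-\kappa(1+2c)M_n,\qquad y_n-y_{n-1}=\kappa(e_n-M_n).$$

Set $Z_n=\kappa e_n+\tau y_{n-1}$ and $h=\kappa^2(1+2c)+\kappa\tau\in[\kappa^2,2\kappa^2]$. By the choice of $k$,

$$D_n=Z_n-\kappa M_n,\qquad Z_{n+1}=(1-\tau)Z_n+\tau^2z_n-hM_n.$$

Write $Z_{n+1}$ as a convex combination of $Z_n-\frac h{1-\tau}M_n$ and $\tau z_n$. It follows that

$$\|Z_{n+1}\|^2\le(1-\tau)\|Z_n\|^2-2h\langle M_n,Z_n\rangle+\tfrac{h^2}{1-\tau}\|M_n\|^2+\tau^3\|z_n\|^2.\tag{4.9}$$

**(c) Conclusion.** Let $E_n=\bar f_n+g(\tilde y_n)+\|Z_{n+1}\|^2/(2h)$. We have $\tau^2\le mh$ and

$$L\kappa^2+\frac h{2(1-\tau)}\le\frac\kappa4+\frac{2\kappa}7<\kappa.$$

Hence (4.7)-(4.9) give

$$E_n\le(1-\tau)E_{n-1}+(1-\kappa)^n\|y_0\|\,\|s_n\|.$$

The vector $s_n$ is a Lipschitz function of $z_n$ that vanishes at $0$, and $\|z_n\|^2=O(\bar f_{n-1})$ by strong convexity. Therefore

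$$\sqrt{E_n}\le\sqrt{1-\tau}\,\sqrt{E_{n-1}}+O((1-\kappa)^n).$$

Since $1-\kappa<\sqrt{1-\tau}\le1-\tau/2$, we obtain $\|z_n\|=O((1-\tau/2)^n)$. □

## 5. MAIN CONVERGENCE AND OPTIMALITY RESULTS

**5.1. The strongly convex case.**

**Theorem 5.1.** *Let $0<m<L$, $\mu>0$, and*

$$\rho_*=1-\sqrt{\min\Big\{\frac mL,\ m\mu,\ \frac1{L\mu}\Big\}}.$$

(i1) *There is $C=C(m,L,\mu)$ such that, under (1.2)-(1.3), Algorithm A satisfies*

$$\|x_n-x^*\|\le C\rho_*^nR,\qquad\Theta(x_n)-\min\Theta\le C\rho_*^{2n}R^2.$$

(i2) *If $\dim H=\infty$, every deterministic method making at most $N$ calls to each oracle has $\|\hat x-x^*\|\ge\rho_*^NR>0$ on some pair satisfying (1.2)-(1.3).*

*Proof.* We use the notation of Section 3.2, where $\rho=\rho_*$. Implied constants depend only on $m,L,\mu$. Lemma 3.1 and $\phi(A_0)\le f(\bar x)$ give $E_0=O(R^2)$. The form $Q$ is positive definite, so Lemma 3.2 yields

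$$\|X_n\|+\|U_n\|=O(\rho^nR),\qquad g(x_n)=O(\rho^{2n}R^2).$$

By (1.9), the vectors $\delta_n$, $X_n'$ and $z_n=X_n'-\gamma\delta_n$ are also $O(\rho^nR)$. So is $x_n=\rho^2x_{n-1}+\tau z_n$, because $\rho^2<\rho$. As $f(x_n)\le\frac12\|x_n\|^2$, this proves (i1). Item (i2) is Lemma 4.1 with $t=1-\rho_*$. □

**5.2. The convex case.**

**Theorem 5.2.** *Let $m=0$, $K=\mu L\ge1$ and $n_0=\lceil3\sqrt K\log_2K\rceil$.*

(i1) *Under (1.2)-(1.3), Algorithm B satisfies*

$$\Theta(x_n)-\min\Theta\le\frac{4LR^2}{(n-n_0+2)^2}\qquad(n\ge n_0).$$

(i2) *Let $\dim H=\infty$, $K\ge4$ and $0<\epsilon\le R^2/(2\mu)$. Suppose that a deterministic method, with at most $N\ge1$ calls to each oracle, achieves $\Theta(\hat x)-\min\Theta\le\epsilon$ for all pairs satisfying (1.2)-(1.3) with $\|\bar x-x^*\|\le R$. Then*

$$N\ge\max\Big\{\sqrt{\frac{LR^2}{32\epsilon}},\ \frac14\sqrt K\log_2K\Big\}.$$

*In the setting of (i2), the optimal complexity is thus $\sqrt{LR^2/\epsilon}+\sqrt K\log K$, up to universal constant factors.*

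*Proof.* While $W_{n-1}\le\mu$, we have $w_n^2=W_{n-1}W_n/K$. Hence

$$W_n\ge(1+K^{-1/2})W_{n-1}\ge2^{1/\sqrt K}W_{n-1},$$

and so $W_{n_0}\ge\mu\ge1/L$. For $n>n_0$ we have $Lw_n^2=W_n$, which gives $\sqrt{W_n}-\sqrt{W_{n-1}}\ge1/(2\sqrt L)$. Lemma 3.3 now proves (i1).

For (i2), apply Lemma 4.1 with strong convexity constant $L/(4N^2)$ and $t=1/(2N)$. It gives

$$\epsilon\ge\frac L{8N^2}\Big(1-\frac1{2N}\Big)^{2N}R^2\ge\frac{LR^2}{32N^2}.$$

Apply it again with $t=K^{-1/2}\le1/2$ and $f=\frac L2\|\cdot-\bar x\|^2$. Since $1-t\ge4^{-t}$, we get $\epsilon\ge\frac12LR^2\,16^{-N/\sqrt K}$. Together with $\epsilon\le R^2/(2\mu)$, this gives $16^{N/\sqrt K}\ge K$. □

**5.3. Methods based on the forward-backward map.**

**Theorem 5.3.** *Let $\dim H=\infty$, $0<m<L$ and $1/L\le\mu\le1/m$. Let $\rho_T$ be the infimum of the rates of all stationary methods (1.11), over all $d$. Then*

$$\frac1{16}\,\frac{\sqrt{m/L}}{\sqrt{\mu L}}\ \le\ 1-\rho_T\ \le\ 205\,\frac{\sqrt{m/L}}{\sqrt{\mu L}}.$$

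*In the same range of $\mu$, the optimal rate with separate oracles satisfies $1-\rho_*=\sqrt{m/L}$.*

*Proof.* Normalize $\mu=1$. The left inequality is Lemma 4.3.

For the right one, let a stationary method have rate $\rho$, and put

$$\Psi=\frac{1+(L-1)P}{1-(1-m)P}.$$

By Lemma 4.2(i1), no convex combination of the numerator and the denominator vanishes for $|\zeta|<1/\rho$. Thus $\Psi$ omits $(-\infty,0]$ there. Its principal square root has positive real part and is real on the real diameter. Also $\Psi(0)=1$ and $\Psi(1)=L/m$. Harnack's inequality gives

$$\sqrt{\frac L{m\Psi(r)}}\le\frac{1+\rho}{1+\rho r}\cdot\frac{1-\rho r}{1-\rho}\qquad(0\le r<1).\tag{5.1}$$

If $L\le401$, take $r=0$. Then $1-\rho\le2\sqrt{m/L}\le41\sqrt m/L$.

If $L>401$, take $r=1-200/(L-1)>1/2$. By (4.1), $|P(r)|\le0.12$, so $\Psi(r)\le L/7$. Now (5.1) yields

$$\sqrt{\frac7m}\le\frac43\Big(1+\frac{1-r}{1-\rho}\Big).$$

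Since $m\le1$ and $\frac34\sqrt7>1.98$, we conclude that

$$1-\rho\le\frac{(1-r)\sqrt m}{0.98}\le\frac{205\sqrt m}L.\qquad□$$

**Remark 5.4.** At $\mu=1/m$, stationary methods based on $T$ lose all acceleration: $1-\rho_T$ is of order $m/L$. This cannot be detected on quadratic problems. Suppose that $f$ and $g$ are quadratic, with bounded Hessians $A$ and $B$, and that $1/L\le\mu\le1/m$. The linear part of $I-T$ is $\mu(I+\mu B)^{-1}(A+B)$. It is similar to a self-adjoint operator with spectrum in $[\mu m,\mu L]$. The heavy ball method applied to $I-T$ therefore has rate $(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$ on all such problems.

**Remark 5.5.** Theorem 5.3 covers FISTA, RIGPA and CRIPGA run with constant parameters, and their variants with any finite number of constant inertial and correction terms. It does not cover coefficients that depend on $n$, as in [23], or on the iterates. We do not know whether such methods can avoid the factor $\sqrt{\mu L}$ while calling only $T$. The lower bounds of Theorems 5.1 and 5.2 have no such restriction.
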